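# Necessary and sufficient conditions for asymptotic normality of an association measure for mixed-type variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Moon and Jung (2026) measure the dependence of a categorical variable on a real-valued one by a coefficient $\xi'$, estimated from matches between adjacent labels. They prove asymptotic normality of the estimator for a fixed law with finitely many categories, under a total variation condition. We determine when this conclusion holds. We first prove a Berry–Esseen bound with an absolute constant, valid for any finite or countable number of categories and without smoothness assumptions. It involves only a standard deviation $s_n$ and a bias $\beta_n$, both on the scale of the number of runs. When the law varies with $n$, the estimator is asymptotically normal around $\xi'$ if and only if $s_n\to\infty$ and $\beta_n=o(s_n)$. The only exception is one explicit degenerate regime, where we show that necessity fails. For a fixed law, the criterion says that the class probabilities have $L^2$ modulus of continuity $o(t^{1/4})$. We also construct a standard error without tuning parameters for which the same Berry–Esseen bound holds.

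## 1. Introduction

Many data analyses ask how well a numerical variable $X$ predicts a nominal variable $Y$. The rank correlation of Chatterjee (2021) answers this question for an ordered response, but its value changes when nominal labels are recoded. Kim, Moon and Jung (2026), henceforth KMJ, use instead the relative reduction $\xi'$ in Gini impurity. Their estimator $\xi_n'$ is a function of the class counts and of the classical number of runs (Barton and David, 1957).

The main result of KMJ, their Theorem 3.6, states that $\sqrt n(\xi_n'-\xi')$ has a centered normal limit. The law is fixed and the number $k$ of categories is finite. In addition, their Assumption 3.5 requires intervals $I_n$ with $nP(X\notin I_n)\to0$ on which the conditional class probabilities have total variation $o(\sqrt n)$. Their confidence interval also needs a nearest-neighbor smoother and the hypothesis that the limiting variance is positive. These results do not say how rough the class probabilities may be, how many classes there may be, or how rare a class may be.

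Related statistics have been studied extensively. Lin and Han (2022) proved asymptotic normality of Chatterjee's coefficient around its mean and gave a consistent variance estimator. Kroll (2026) removed their continuity assumption. Auddy, Deb and Nandy (2024) obtained finite-sample normal approximations under smoothness conditions. Efficient estimators are studied by Dette and Han (2026) and Ngou et al. (2026). For a fixed number of classes and more general covariates, label-matching statistics are analyzed by Huang and Sen (2022) and by Hörmann and Strenger-Galvis (2025).

The closest work is that of Chhaibi, Gamboa and Pellegrini (2026, Theorems 2.1 and 2.2). For a fixed law and finitely many bounded responses, they prove without smoothness assumptions that rank estimators of Sobol' indices are asymptotically normal around an explicitly shifted target. For binary $Y$, their shift is essentially the one used below. The shifted limit for a fixed law and finite $k$ should therefore be credited to them. The exponent $1/4$ is also familiar from quadratic functionals and difference-based variance estimation (Bickel and Ritov, 1988; Wang et al., 2008). Ngou et al. (2026) use Hölder smoothness above $1/4$ as a sufficient condition.

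Our results are uniform over all laws and come with converses.

1. We bound the error of the normal approximation by $C\sqrt{1+\beta_n}/s_n$, with $C$ absolute (Theorem 3.1). The number of classes and their probabilities are unrestricted.
2. We characterize asymptotic normality along arbitrary sequences of laws, outside one degenerate regime (Theorem 3.2). For a fixed law, this replaces the assumption of KMJ by a necessary and sufficient condition (Corollary 3.3).
3. We prove the same bound for a studentized statistic that requires no smoothing (Theorem 3.4).

Section 2 introduces the variance and the bias. Section 3 states the main results, and Section 4 applies them to examples. Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. The coefficient, its variance and its bias

### 2.1 Definition

Let $X$ be real-valued, and let $Y\in\{1,2,\dots\}$ be not almost surely constant. Let $k\le\infty$ be the number of classes of positive probability. We regard probability vectors as elements of $\ell^2$, with norm $\|\cdot\|$ and standard basis $(e_j)$. Put $p_j=P(Y=j)$ and $g_j(x)=P(Y=j\mid X=x)$, and set

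$$A=E\|g(X)\|^2,\qquad B=\|p\|^2,\qquad G=1-B,\qquad \xi'=\frac{A-B}{G},\qquad \theta=1-\xi'=\frac{1-A}{G}.$$

Then $0<B\le A\le1$ and $0\le\theta\le1$.

Sort an i.i.d. sample of size $n\ge2$ by $X$, breaking ties at random. Let $R$ be the number of $l<n$ with $Y_{(l)}\ne Y_{(l+1)}$, and let $\hat p$ be the vector of sample proportions. With $B_n=\|\hat p\|^2$ and $M=(n-1)(1-B_n)$, the estimator of KMJ is

$$\xi_n'=1-R/M,$$

and $\xi_n'=0$ if $M=0$.

To describe its variance, define

$$v_y=\|e_y-p\|^2,\qquad \varepsilon=e_Y-g(X),\qquad \psi=\theta v_Y-\|\varepsilon\|^2,\qquad \Gamma(x)=\operatorname{diag}g(x)-g(x)g(x)^\top.$$

Note that $E\psi=\theta G-(1-A)=0$. With $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm, set

$$q=E\|\Gamma(X)\|_{\rm HS}^2,\qquad \sigma^2=E\psi^2+q,\qquad \kappa=\sigma/G,\qquad s_n=\sqrt n\,\sigma .$$

The bias is governed by

$$\beta_n=\frac12\,E\sum_{l=1}^{n-1}\|g(X_{(l+1)})-g(X_{(l)})\|^2 .$$

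Let $\tilde g=g\circ F_X^{-1}$, where $F_X^{-1}$ is the quantile function of $X$. Its squared $L^2$ modulus of continuity is

$$w(t)=\int_0^{1-t}\|\tilde g(u+t)-\tilde g(u)\|^2\,du,\qquad 0<t<1.$$

### 2.2 Basic properties

**Proposition 2.1 (Size of the variance).** *For finite $k$, $\kappa^2$ equals the variance $\kappa_D^2$ of KMJ. For every law,*

$$\tfrac1{16}\,G^2A(1-A)\le\sigma^2\le18\,A(1-A).$$

*In particular, $\kappa>0$ if and only if $\xi'<1$.*

**Proposition 2.2 (Size of the bias).** *For every fixed law the following hold.*

1. *$\beta_n=\binom n2\int_0^1(1-t)^{n-2}w(t)\,dt$, and $\beta_n=o(n)$.*
2. *$\beta_n=o(\sqrt n)$ if and only if $w(t)=o(\sqrt t)$ as $t\downarrow0$. The same equivalence holds with $O$ in place of $o$.*
3. *For every interval $I$, $\beta_n\le\frac12\sum_jV_I(g_j)+2nP(X\notin I)$, where $V_I$ denotes total variation on $I$.*

By part 3, the assumption of KMJ implies $\beta_n=o(\sqrt n)$.

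## 3. Asymptotic properties of $\xi_n'$

Write $d_K(W)=\sup_x|P(W\le x)-\Phi(x)|$. When $\xi'<1$, put

$$W_n=\sqrt n(\xi_n'-\xi')/\kappa .$$

### 3.1 A normal approximation for every law

**Theorem 3.1 (Uniform normal approximation).** *There is an absolute constant $C$ such that, for every $n\ge2$ and every law with $\xi'<1$,*

$$d_K\Big(W_n+\frac{\beta_n}{s_n}\Big)\le C\,\frac{\sqrt{1+\beta_n}}{s_n}.$$

It follows that

$$\Big|d_K(W_n)-\Big\{2\Phi\Big(\frac{\beta_n}{2s_n}\Big)-1\Big\}\Big|\le C\,\frac{\sqrt{1+\beta_n}}{s_n}.$$

Thus the theorem identifies the leading term of the error when $\beta_n\to\infty$ and $\beta_n=O(s_n)$. When $\beta_n$ is bounded, it gives the rate $1/s_n$, which cannot be improved in general (Example 2).

### 3.2 Asymptotic normality when the law varies

In this subsection the law of $(X,Y)$ may depend on $n$. So may $k$, $A$, $B$, $\xi'$ and $\kappa$.

**Theorem 3.2 (Criterion for asymptotic normality).** *Suppose that $\xi'<1$ for every $n$, and consider the condition*

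$$s_n\to\infty\qquad\text{and}\qquad\beta_n/s_n\to0. \tag{1}$$

1. *If (1) holds, then $W_n\to N(0,1)$ in distribution.*
2. *Conversely, $W_n\to N(0,1)$ implies (1), provided there is no subsequence along which $B\to1$, $k\to\infty$ and $\xi'\to1/2$ all hold.*

The proviso holds whenever $k$ is bounded. It also holds whenever the largest class probability stays away from $1$. In the latter case, Proposition 2.1 turns the criterion into

$$nA(1-A)\to\infty\qquad\text{and}\qquad\beta_n^2=o\{nA(1-A)\}. \tag{2}$$

The first condition in (2) is the familiar one for a binomial distribution, where $A$ is the probability that two conditionally independent labels match. Example 4 shows that the proviso cannot be deleted.

### 3.3 Asymptotic normality for a fixed law

**Corollary 3.3.** *For every fixed law, with $k\le\infty$,*

$$\sqrt n(\xi_n'-\xi')+\frac{\beta_n}{G\sqrt n}\xrightarrow{d}N(0,\kappa^2).$$

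*Moreover,*

$$\sqrt n(\xi_n'-\xi')\xrightarrow{d}N(0,\kappa^2)\quad\Longleftrightarrow\quad w(t)=o(\sqrt t),$$

*and $\sqrt n(\xi_n'-\xi')$ is bounded in probability if and only if $w(t)=O(\sqrt t)$.*

The condition $w(t)=O(\sqrt t)$ defines the Nikolskii space $B^{1/4}_{2,\infty}$. The conclusion of Theorem 3.6 of KMJ therefore holds exactly when $\tilde g$ belongs to its "little-$o$" subspace.

### 3.4 Confidence intervals

Read indices cyclically, so that $Y_{(n+1)}=Y_{(1)}$. For $x\in\mathbb R^n$ put

$$\mathcal Q(x)=\sum_{l=1}^nx_l\,(x_l+2x_{l+1}-2x_{l+2}).$$

Define

$$\hat\eta_l=(1-\xi_n')\big(1+B_n-\hat p_{Y_{(l)}}-\hat p_{Y_{(l+1)}}\big)-\mathbf 1\{Y_{(l)}\ne Y_{(l+1)}\},$$

$$\hat s_n=\sqrt{\max\{\mathcal Q(\hat\eta),0\}},\qquad \widehat{\rm se}=\hat s_n/M.$$

We set $\widehat{\rm se}=0$ if $M=0$, and interpret a ratio with denominator zero as zero. The standard error is computed in linear time after sorting and counting. The lag-two term in $\mathcal Q$ corrects for the conditional mean given $X$, which the first two terms count three times.

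**Theorem 3.4 (Studentized approximation).** *There is an absolute constant $C$ such that, for every $n\ge2$ and every law with $\xi'<1$,*

$$d_K\Big(\frac{\xi_n'-\xi'+\beta_n/(nG)}{\widehat{\rm se}}\Big)\le C\frac{\sqrt{1+\beta_n}}{s_n},\qquad d_K\Big(\frac{\xi_n'-\xi'}{\widehat{\rm se}}\Big)\le C\frac{1+\beta_n}{s_n}.$$

**Corollary 3.5 (Coverage).** *Let $\xi'<1$, $\alpha\in(0,1)$ and $z_a=\Phi^{-1}(a)$. With $C$ absolute,*

$$\big|P\big(|\xi_n'-\xi'|\le z_{1-\alpha/2}\,\widehat{\rm se}\big)-(1-\alpha)\big|\le C(1+\beta_n)/s_n,$$

$$P\big(\xi'\ge\xi_n'-z_{1-\alpha}\,\widehat{\rm se}\big)\ge1-\alpha-C\sqrt{1+\beta_n}/s_n .$$

*For a fixed law, the lower confidence bound is always asymptotically valid. The two-sided interval has limiting coverage $1-\alpha$ if and only if $w(t)=o(\sqrt t)$.*

## 4. Examples

**Example 1 (Block design with many classes).** This is the simulation model of KMJ. Let $X$ be uniform on $(0,1)$, and let $p$ be uniform on $k$ classes. On the $j$th of $k$ equal blocks, set $g=\lambda e_j+(1-\lambda)p$. Then $A=\lambda^2+(1-\lambda^2)/k$. Counting occupied blocks gives

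$$\beta_n=\lambda^2\big[k\{1-(1-1/k)^n\}-1\big]\asymp\lambda^2\min(k,n).$$

For fixed $\lambda\in(0,1)$, (2) shows that $W_n\to N(0,1)$ if and only if $k=o(\sqrt n)$. Each $g_j$ has variation at most $2$, so the condition of KMJ does not detect this threshold.

**Example 2 (Independence).** Here $\beta_n=0$ and $\psi=0$. With two classes, $s_n=2p_1p_2\sqrt n$. Normality therefore holds if and only if $\sqrt n\min(p_1,p_2)\to\infty$; a diverging expected count in the rare class is not enough.

With $k$ equally likely classes, $s_n^2=n(k-1)/k^2$. Normality holds if and only if $k=o(n)$, and $d_K(W_n)\le C\sqrt{k/n}$.

This rate is exact when $k\to\infty$ and $k=o(n)$. Indeed, (A.9) below gives $\operatorname{Var}M\le2/k$, so $M/(nG)=1+O_p(1/n)$ and

$$s_nW_n=EM-R+o_p(1).$$

With probability tending to one, $s_nW_n$ thus lies within $1/4$ of the lattice $EM+\mathbb Z$. The values of $W_n$ in $[-1,1]$ that this excludes form $O(s_n)$ intervals, whose total normal probability is bounded below. Hence $d_K(W_n)\ge c/s_n$ for some $c>0$ and all large $n$.

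**Example 3 (Rough class probabilities).** Let $X$ be uniform, $k=2$, and

$$g_1(u)=\tfrac12+c\sum_{l\ge1}2^{-al}\cos(2^l\pi u),\qquad 0<a<1,\quad 0<c\le(2^a-1)/2.$$

This function is nowhere differentiable (Hardy, 1916). Every version of it has infinite variation on every subinterval, so the assumption of KMJ fails for all $a$. Parseval's identity and $a$-Hölder continuity give

$$w(t)=4c^2\sum_{l\ge1}2^{-2al}\sin^2(2^{l-1}\pi t)+O(t^{1+2a})\asymp t^{2a}.$$

Their conclusion therefore holds exactly when $a>1/4$. For $a=1/4$, the estimator is root-$n$ consistent, but its bias is not negligible.

**Example 4 (The excluded regime).** Let $X$ be uniform and $\epsilon=n^{-1/2}$. Set $Y=1$ if $X>\epsilon$. Otherwise let $Y$ be uniform on $n^2$ other labels. Direct calculation gives

$$\theta=\frac1{2-\epsilon}+O(n^{-2}),\qquad \sigma^2\sim\frac{\epsilon^3}4,\qquad \kappa^2\sim\frac{\epsilon}{16}.$$

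In particular, $s_n\to0$. Let $N$ count the observations with $Y\ne1$. With probability tending to one their labels are distinct, so that $R=N$ and $1-B_n=(N/n)(2-N/n-1/n)$. Then

$$\xi_n'-\xi'=\frac1{2-\epsilon}-\frac1{2-N/n}+O(1/n).$$

Since $N$ is binomial with mean $\sqrt n$, we obtain $W_n\to N(0,1)$, although (1) fails.

## 5. Discussion

Outside the regime excluded in Theorem 3.2, the normal approximation to $\xi_n'$ can fail for only two reasons. Either the run count fluctuates too little, or neighboring class probabilities differ too much. The number of categories matters only through these two effects.

We have not classified the sequences inside the excluded regime. The absolute constants are not optimized, and we do not claim that the factor $\sqrt{1+\beta_n}$ is optimal when $\beta_n$ diverges. The necessity statements concern $\xi_n'$ and are not lower bounds for arbitrary estimators.

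## Appendix A. Proofs

Throughout, $C$ denotes an absolute constant unless stated otherwise, and $s=s_n$.

As in KMJ, replace $X$ by its randomized probability transform. This replaces $g$ by $\tilde g$, implements the random tie-breaking, and changes none of the quantities in Section 2. We may therefore assume that $X$ is uniform, except in part 3 of Proposition 2.2.

Write $Z_i=(X_i,Y_i)$, $\gamma_i=g(X_i)$ and $\Gamma_i=\Gamma(X_i)$, and let $\mathcal X$ be the $\sigma$-field of the covariates. Define

$$K(y,y')=\tfrac\theta2(v_y+v_{y'})-\mathbf 1\{y\ne y'\},$$

$$c_{ij}=\langle\varepsilon_i,\varepsilon_j\rangle,\qquad r_{ij}=\langle\varepsilon_i-\varepsilon_j,\gamma_i-\gamma_j\rangle+\tfrac12\|\gamma_i-\gamma_j\|^2.$$

Expanding $\mathbf 1\{Y_i\ne Y_j\}=\frac12\|e_{Y_i}-e_{Y_j}\|^2$ gives

$$K(Y_i,Y_j)=\tfrac12(\psi_i+\psi_j)+c_{ij}-r_{ij}. \tag{A.1}$$

We have $0\le v_y\le2$, $|\psi_i|\le2$, $|c_{ij}|\le2$ and $|r_{ij}|\le4\|\gamma_i-\gamma_j\|$. For $i\ne j$,

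$$E(c_{ij}^2\mid\mathcal X)=\operatorname{tr}(\Gamma_i\Gamma_j)=\tfrac12\big(\|\Gamma_i\|_{\rm HS}^2+\|\Gamma_j\|_{\rm HS}^2-\|\Gamma_i-\Gamma_j\|_{\rm HS}^2\big), \tag{A.2}$$

and $\|\Gamma_i-\Gamma_j\|_{\rm HS}\le3\|\gamma_i-\gamma_j\|$.

Given $\mathcal X$, the $\varepsilon_i$ are independent and centered. Hence each $c_{ij}$ is conditionally centered. It is also conditionally orthogonal to every $\psi_a$ and to every $c_{ab}$ with $\{a,b\}\ne\{i,j\}$.

### A.1 Population properties

#### Proof of Proposition 2.1

Put $h=\|g(X)\|^2$. Up to an additive constant, $\psi=2g_Y(X)-h-2\theta p_Y$. Also $q=E\{h-2\sum_jg_j(X)^3+h^2\}$. Conditioning on $X$ shows that the entries of the covariance matrix of KMJ are

$$\sigma_A^2=\operatorname{Var}(2g_Y(X)-h)+q,\qquad \sigma_{AB}=\operatorname{Cov}(2g_Y(X)-h,\,2p_Y),\qquad \sigma_B^2=\operatorname{Var}(2p_Y).$$

Therefore $G^2\kappa_D^2=\sigma_A^2-2\theta\sigma_{AB}+\theta^2\sigma_B^2=\sigma^2$.

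Let $Y,Y'$ be conditionally i.i.d. given $X$, and set $\eta=K(Y,Y')$. Applying (A.1) and (A.2) with equal covariates gives $E\eta=0$ and

$$E\eta^2=\tfrac12E\psi^2+\tfrac12E\{E(\psi\mid X)^2\}+q\in[\sigma^2/2,\ \sigma^2]. \tag{A.3}$$

The indicator $I=\mathbf 1\{Y=Y'\}$ has mean $A$. On $\{I=1\}$,

$$\eta=\theta v_Y\ge\theta(1-\sqrt B)^2=\frac{(1-A)G}{(1+\sqrt B)^2}\ge\frac{(1-A)G}4 .$$

Hence $\operatorname{Cov}(\eta,I)\ge A(1-A)G/4$. The Cauchy–Schwarz inequality and (A.3) give the lower bound.

Up to an additive constant, $\eta=I-\theta(p_Y+p_{Y'})$. Since $Ep_Y=B$ and $0\le p_Y\le1$,

$$\theta^2\operatorname{Var}(p_Y)\le\theta^2BG\le A(1-A).$$

Thus $E\eta^2\le9A(1-A)$, and (A.3) gives the upper bound. ∎

#### Proof of Proposition 2.2

Two sample points at distance $t$ are adjacent with probability $(1-t)^{n-2}$, which gives the formula for $\beta_n$. Translation is continuous in $L^2$, so $w(t)\to0$ as $t\downarrow0$. Since $w\le2$, the formula gives $\beta_n=o(n)$. It also gives the "if" statements in part 2, because

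$$\binom n2\int_0^1(1-t)^{n-2}\sqrt t\,dt=O(\sqrt n).$$

For the converse, the triangle inequality gives $w(t)\le2w(u)+2w(t-u)$ for $0<u<t$. Averaging over $u$ yields $w(t)\le(4/t)\int_0^tw$. On $[0,1/n]$ we have $(1-u)^{n-2}\ge e^{-1}$. Consequently,

$$w(t)\le4(n+1)\int_0^{1/n}w(u)\,du\le C\beta_n/n\qquad\text{for }\frac1{n+1}<t\le\frac1n .$$

This proves part 2.

For part 3, apply $\|g(x)-g(x')\|^2\le\sum_j|g_j(x)-g_j(x')|$ to adjacent pairs inside $I$. Every other pair contains a point outside $I$ and has squared increment at most $2$. Each point belongs to at most two pairs. ∎

### A.2 Normal approximation

The argument uses a leave-one-out Stein coupling, in the spirit of Chatterjee (2008) and Chen and Röllin (2010). Controlling a nonlinear remainder by its leave-one-out differences follows Chen and Shao (2007). The final step of smoothing and absorbing an error term is a standard device, used for example by Rinott and Rotar (1996). The main task here is to bound every error in terms of $s^2$ rather than $n$.

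For a statistic $F$, we specify statistics $F^i$ that do not depend on $Z_i$, and write

$$D_iF=F-F^i,\qquad \mathcal E(F)=\sum_iE(D_iF)^2.$$

The Efron–Stein inequality states that $\operatorname{Var}F\le\mathcal E(F)$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Unless specified otherwise, $F^i$ is $F$ recomputed without observation $i$. Sums and functions of statistics inherit their leave-one-out versions from their constituents.

Assume $n\ge10$. Let $i^+$ and $i^-$ be the successor and predecessor of observation $i$ in the cyclic order of the covariates. The pair joining the two extremes has squared increment at most $2$, so

$$2\beta_n\le E\sum_i\|\gamma_i-\gamma_{i^+}\|^2\le2(1+\beta_n). \tag{A.4}$$

Define

$$\zeta_i=\psi_i+c_{ii^+},\qquad S=\sum_i\zeta_i,\qquad H=\sum_i\zeta_iD_iS,\qquad V=\sum_i\{\zeta_i^2+(D_iS)^2\}.$$

Here $D_iS=\psi_i+c_{ii^+}+c_{i^-i}-c_{i^-i^+}$, so $|D_iS|\le8$.

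**Lemma A.1 (The leading term).** *We have $E\{\zeta_i\mid(Z_j)_{j\ne i}\}=0$. Moreover,*

$$s^2-9(1+\beta_n)\le EH=ES^2\le s^2,\qquad \operatorname{Var}H\le Cs^2,$$

$$EV\le4s^2,\qquad E(V-5s^2)_+\le C.$$

*Proof.* The variable $\psi_i$ is centered and independent of the other observations. Given $X_i$ and those observations, $\varepsilon_{i^+}$ is known and $\varepsilon_i$ is centered. This proves the first claim.

Orthogonality gives $EH=ES^2=nE\psi^2+E\sum_ic_{ii^+}^2$. The bounds on $EH$ now follow from (A.2) and (A.4). By (A.2), the sum of the $c_{ij}^2$ over pairs at any fixed nonzero cyclic lag has expectation at most $nq$. Thus $EV\le s^2+3s^2$.

Each summand of $H$ or $V$ depends on three consecutive observations. Deleting observation $j$ removes one summand and changes two. The five old and new summands involved are bounded. Each is also at most a constant times $\sum\psi_a^2+\sum_{a\ne b}c_{ab}^2$, where $a,b$ range over the observations within two positions of $j$. The same bound therefore applies to $(D_jH)^2$ and $(D_jV)^2$. Summing over $j$ gives $\mathcal E(H)+\mathcal E(V)\le Cs^2$.

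Finally, if $s>0$, then $(V-5s^2)_+\le(V-EV-s^2)_+\le(V-EV)^2/(4s^2)$. If $s=0$, then $V=0$. ∎

Put $\hat G=1-B_n$, $m=M/(nG)$ and $T=\theta M-R$. On $\{M>0\}$,

$$\xi_n'-\xi'=\frac TM,\qquad\text{and, if }s>0,\qquad W_n=\frac{T}{sm}. \tag{A.5}$$

Since $\hat G=n^{-2}\sum_{a,b}\mathbf 1\{Y_a\ne Y_b\}$, we choose

$$\hat G^i=n^{-2}\sum_{a,b\ne i}\mathbf 1\{Y_a\ne Y_b\},\qquad M^i=(n-1)\hat G^i.$$

Then $0\le D_iM\le2$ and $\sum_iD_iM=2M$. Also $Em=(1-1/n)^2$. It follows that

$$|D_im|\le\frac2{nG},\qquad E(m-1)^2+\mathcal E(m)\le\frac C{nG}. \tag{A.6}$$

We will repeatedly combine this with $s^2\le18nG$, which follows from Proposition 2.1.

**Lemma A.2 (The remainder).** *We have $T=S-\beta_n+\Delta_0$, where, for suitable leave-one-out versions,*

$$|D_i\Delta_0|\le C,\qquad E\Delta_0^2+\mathcal E(\Delta_0)\le C(1+\beta_n).$$

*Proof.* Let $J=\mathbf 1\{Y_{(1)}\ne Y_{(n)}\}$ and $\Xi=n\|\hat p-p\|^2$. Sum (A.1) around the cycle and use $\sum_iv_{Y_i}=n\hat G+\Xi$. This gives

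$$\Delta_0=\beta_n-\sum_ir_{ii^+}+J-\theta\hat G-\theta\Xi .$$

By (A.4), $E\sum_ir_{ii^+}\in[\beta_n,\beta_n+1]$. Since $E\Xi=G$, we have $|E\Delta_0|\le3$.

Deleting $i$ changes the sum of the $r$'s by $r_{i^-i}+r_{ii^+}-r_{i^-i^+}$. This difference is bounded. By (A.4), the sum of its second moments is at most $C(1+\beta_n)$. Next, $J$ changes only when an extreme observation is deleted, and $|D_i\hat G|\le2/n$.

For the last term take $\Xi^i=n^{-1}\|\sum_{j\ne i}(e_{Y_j}-p)\|^2$. Then

$$D_i\Xi=\frac2n\Big\langle e_{Y_i}-p,\ \sum_{j\ne i}(e_{Y_j}-p)\Big\rangle+\frac{v_{Y_i}}n,$$

so $|D_i\Xi|\le4$ and $E(D_i\Xi)^2\le C/n$. The Efron–Stein inequality completes the proof. ∎

**Lemma A.3 (Perturbations of the leading term).** *Let $1+\beta_n\le b\le s^2$. Suppose that the statistics $\Delta$ and $\rho$ satisfy $\rho,\rho^i\in[1/2,2]$ and*

$$|D_i\Delta|\le C_0,\qquad E\Delta^2+\mathcal E(\Delta)\le C_0b,$$

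$$|D_i\rho|\le C_0/s^2,\qquad E(\rho-1)^2+\mathcal E(\rho)\le C_0b/s^2.$$

*Then $d_K\{\rho(S+\Delta)/s\}\le C\sqrt b/s$, where $C$ depends only on $C_0$.*

*Proof.* Put $\delta=\sqrt b/s$, so that $1/s\le\delta\le1$. Let $F=(S+\Delta)/s$ and $\bar V=V/s^2$. By Lemma A.1,

$$EF^2\le C,\qquad E|1-H/s^2|\le C\delta,\qquad E\bar V\le4,\qquad E(\bar V-5)_+\le C/s^2.$$

*Step 1: truncation.* Let $\chi$ be the projection onto $[-s,s]$, and set $W=F+\chi(F)(\rho-1)$. Then $P(W\ne\rho F)\le C/s^2$, so it suffices to bound $d=d_K(W)$. We have $E|W|\le C$ and $E|W-S/s|\le C\delta$. Furthermore,

$$D_iW=D_iF+(\rho^i-1)\{\chi(F)-\chi(F^i)\}+\chi(F)D_i\rho .$$

Hence $|D_iW|\le a$ for a deterministic $a=C/s$, and

$$\Big|D_iW-\frac{D_iS}s\Big|\le\frac{2|D_i\Delta|}s+\Big(|\rho-1|+\frac{C_0}{s^2}\Big)\frac{|D_iS|}s+|\chi(F)D_i\rho|.$$

Let $L=s^{-1}\sum_i|\zeta_i|\,|D_iW-D_iS/s|$. By the Cauchy–Schwarz inequality,

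$$EL\le\frac2s\{E\bar V\cdot\mathcal E(\Delta)\}^{1/2}+E\Big[\Big(|\rho-1|+\frac{C_0}{s^2}\Big)\bar V\Big]+\big\{E[\chi(F)^2\bar V]\,\mathcal E(\rho)\big\}^{1/2}.$$

Use $\bar V\le5+(\bar V-5)_+$, $|\rho-1|\le1$ and $\chi(F)^2\le\min(F^2,s^2)$. These give $E[\chi(F)^2\bar V]\le C$, and then $EL\le C\delta$.

*Step 2: Stein's equation.* Fix $z$. Let $\varphi$ equal $1$ on $(-\infty,z]$, equal $0$ on $[z+20a,\infty)$, and be linear in between. Write $\Phi\varphi$ for its standard normal expectation. The bounded solution of

$$f'(x)-xf(x)=\varphi(x)-\Phi\varphi$$

satisfies $|f|\le2$ and $|f'|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). The equation then shows that, for $|t|\le a$,

$$|f'(x-t)-f'(x)|\le\omega(x):=\min\Big\{4,\ 2a(1+|x|)+\tfrac1{20}\mathbf 1\{z-a\le x\le z+21a\}\Big\}.$$

Consequently,

$$\Big|f(W)-f(W^i)-f'(W)\frac{D_iS}s\Big|\le\omega(W)\frac{|D_iS|}s+6\Big|D_iW-\frac{D_iS}s\Big|.$$

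By Lemma A.1, $E\{Sf(W)\}=\sum_iE[\zeta_i\{f(W)-f(W^i)\}]$. Substituting in Stein's equation gives

$$|E\varphi(W)-\Phi\varphi|\le2E|W-S/s|+2E|1-H/s^2|+6EL+E\{\bar V\omega(W)\}.$$

*Step 3: absorption.* The first three terms are at most $C\delta$. Since $P(z-a\le W\le z+21a)\le2d+22a$, the last satisfies

$$E\{\bar V\omega(W)\}\le5E\omega(W)+4E(\bar V-5)_+\le C\delta+d/2.$$

Smoothing the indicator costs at most $20a$. Taking the supremum over $z$ gives $d\le C\delta+d/2$, as required. ∎

#### Proof of Theorem 3.1

Put $b=1+\beta_n$. The claim is trivial, for a suitable $C$, unless $b\le s^2$ and $s\ge12$. Assume these inequalities. Proposition 2.1 then gives $n\ge32$ and $nG\ge8$.

Define

$$\Delta=\Delta_0+\beta_n(m-1),\qquad\text{so that}\qquad S+\Delta=T+\beta_nm. \tag{A.7}$$

By Lemma A.2, (A.6) and $\beta_n\le s^2\le18nG$, this $\Delta$ satisfies the hypotheses of Lemma A.3.

Let $\rho$ be the reciprocal of the projection of $m$ onto $[1/2,2]$. It is a Lipschitz function of $m$, so (A.6) verifies the hypotheses on $\rho$. The event $m\notin[1/2,2]$ has probability at most $C/s^2$. Outside it, (A.5) gives

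$$W_n+\beta_n/s=\rho(S+\Delta)/s.$$

Lemma A.3 completes the proof. ∎

### A.3 The criterion for asymptotic normality

#### Proof of Theorem 3.2

Part 1 follows from Theorem 3.1.

For part 2, suppose that $W_n\to N(0,1)$ but (1) fails. Pass to a subsequence on which $(1+\beta_n)/s$ is bounded away from zero. We may also assume that $s$, $\beta_n/s$, $\theta$, $G$, $k$, $nG$ and $nA$ converge in $[0,\infty]$, and that either $\theta\le1/4$ throughout or $\theta>1/4$ throughout. In this proof, constants may depend on the subsequence.

*Case 1: $s\to\infty$.* Then $\beta_n/s\to c\in(0,\infty]$. If $c<\infty$, Theorem 3.1 gives $W_n\to N(-c,1)$. If $c=\infty$, Lemmas A.1 and A.2 give $T/\beta_n\to-1$ in probability, so $P(W_n<0)\to1$. Both conclusions contradict the assumed limit.

In the remaining cases $s$ is bounded. We show that $W_n$ either has a nonvanishing atom or is bounded on one side with probability tending to one. Either property rules out a normal limit. Let $Y,Y'$ and $\eta$ be as in (A.3), and recall that

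$$W_n=(nG/s)(\xi_n'-\xi'). \tag{A.8}$$

*Case 2: $\theta\le1/4$.* On $\{Y\ne Y'\}$ we have $\eta\le2\theta-1\le-1/2$. Thus (A.3) gives $1-A\le4\sigma^2$. Since $\xi_n'\le1$,

$$W_n\le nG\theta/s=n(1-A)/s\le4s.$$

*Case 3: $\theta>1/4$ and $\lim G>0$.* Now $1-A=\theta G$ is bounded below. Proposition 2.1 gives $s^2\asymp nA$, so $nA$ is bounded.

The expected number of adjacent matches is

$$E\sum_{l<n}\langle\gamma_{(l)},\gamma_{(l+1)}\rangle\le nA.$$

If $nA\to0$, then with probability tending to one there are no matches, and so $\xi_n'<0\le\xi'$.

Otherwise $s$ is bounded away from zero. The variance formula for a U-statistic gives

$$E(nB_n)\le1+nB,\qquad \operatorname{Var}(nB_n)\le2B+4n\operatorname{Var}(p_Y). \tag{A.9}$$

Here $\operatorname{Var}(p_Y)\le B^{3/2}$ and $B\le A=O(1/n)$, so the variance tends to zero. Thus $nB_n\le C$ with probability tending to one. Since $\xi_n'\ge-B_n/(1-B_n)$ and $\xi'\le A$, (A.8) gives $W_n\ge-C$ with probability tending to one.

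*Case 4: $\theta>1/4$ and $G\to0$.* Let class 1 be the most probable, and put $\epsilon=1-p_1$. From $p_1^2\le B\le p_1$ we obtain $\epsilon\le G\le2\epsilon$. If $nG$ is bounded, then $P(\xi_n'=0)\ge p_1^n$ is bounded below, which gives an atom. We may therefore assume that $n\epsilon\to\infty$.

Let $\pi=P(Y\ne1,\,Y'\ne1)$. Since $v_j\to2$ uniformly over $j\ne1$, on this event we have, uniformly,

$$\eta=2\theta-\mathbf 1\{Y\ne Y'\}+o(1).$$

By the proviso, either $\lim\theta\ne1/2$ or $k$ is bounded. In the first situation $|\eta|$ is bounded below on the whole event, so $\pi\le C\sigma^2$ by (A.3). In the second, $|\eta|$ is bounded below on $\{Y=Y'\ne1\}$, and the Cauchy–Schwarz inequality gives

$$\pi\le kP(Y=Y'\ne1)\le C\sigma^2.$$

Jensen's inequality gives $\epsilon^2\le\pi$. Also $1-A\ge2P(Y=1,\,Y'\ne1)=2(\epsilon-\pi)$, and hence

$$G\xi'=G-(1-A)\le2\pi .$$

Let $N$ count the labels different from 1. Then $R\le2N$ and $1-B_n\ge2(N/n)(1-N/n)$. With probability tending to one, $0<N\le2n\epsilon$, and then

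$$1-\xi_n'\le\frac n{(n-1)(1-2\epsilon)}\le1+C\epsilon .$$

On this event, (A.8) yields

$$W_n\ge-Cn(\epsilon^2+G\xi')/s\ge-Cn\pi/s\ge-Cs.$$

Every case leads to a contradiction. ∎

#### Proof of Corollary 3.3

If $\xi'<1$, then $s\asymp\sqrt n$ and $\beta_n=o(n)$, so Theorem 3.1 gives the shifted limit.

If $\xi'=1$, then $S=0$. On $\{M>0\}$, the shifted statistic equals $\{\Delta_0+\beta_n(m-1)\}/(Gm\sqrt n)$. It tends to zero in probability by Lemma A.2, (A.6) and $\beta_n=o(n)$.

In both cases, the unshifted statistic has the same limit exactly when $\beta_n/\sqrt n\to0$. It is bounded in probability exactly when $\beta_n/\sqrt n$ is bounded. Now apply Proposition 2.2. ∎

### A.4 Inference with the estimated standard error

**Lemma A.4 (The variance estimator).** *Suppose that $s\ge12$ and $1+\beta_n\le b\le s^2$. There is a statistic $\Omega$, equal to $\mathcal Q(\hat\eta)$ on $\{m\ge1/2\}$, with leave-one-out versions satisfying*

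$$|D_i\Omega|\le C,\qquad \mathcal E(\Omega)\le Cs^2,\qquad |E\Omega-s^2|\le Cs\sqrt b .$$

*Proof.* We use the elementary bounds

$$|\mathcal Q(x)-\mathcal Q(x')|\le5\min\big\{\|x-x'\|(\|x\|+\|x'\|),\ \|x-x'\|_1(\|x\|_\infty+\|x'\|_\infty)\big\}. \tag{A.10}$$

*Step 1: construction.* Put $\hat v_y=\|e_y-\hat p\|^2=2(1-\hat p_y)-\hat G$. Then $0\le\hat v_y\le2$ and $\sum_j\hat v_{Y_j}=n\hat G$. Because $\mathbf 1\{y\ne y'\}\le\hat v_y+\hat v_{y'}$, we have $R\le2n\hat G\le4M$. Define

$$\bar M=\max(M,nG/2),\qquad \tilde\theta=R/\bar M\le4,\qquad u_y=\tilde\theta\hat v_y/2,$$

$$K_u(y,y')=u_y+u_{y'}-\mathbf 1\{y\ne y'\}.$$

Let $x(u)_l=K_u(Y_{(l)},Y_{(l+1)})$ and $\Omega=\mathcal Q(x(u))$. On $\{m\ge1/2\}$ we have $x(u)=\hat\eta$.

Define $u^i$ by replacing $R$, $M$ and $\hat G$ with their leave-one-out versions, and $\hat p_y$ with $n^{-1}\sum_{j\ne i}\mathbf 1\{Y_j=y\}$. Let $\Omega^i$ use the weights $u^i$ and the cycle without observation $i$.

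*Step 2: stability of the weights.* We have $0\le D_iR\le2$ and $\sum_iD_iR\le2R$. Since $nG\ge8$, also $\bar M^i\ge\bar M-2\ge\bar M/2$. The identity

$$D_i\tilde\theta=(D_iR-\tilde\theta D_i\bar M)/\bar M^i$$

therefore gives

$$|D_i\tilde\theta|\le C/\bar M,\qquad \sum_i(D_i\tilde\theta)^2\le C/\bar M.$$

Moreover, $|u_y-u_y^i|\le|D_i\tilde\theta|\,\hat v_y+C/n$ and $\sum_j\hat v_{Y_j}\le2\bar M$. It follows that, deterministically,

$$\max_i\sum_j|u_{Y_j}-u^i_{Y_j}|\le C,\qquad \sum_{i,j}(u_{Y_j}-u^i_{Y_j})^2\le C. \tag{A.11}$$

*Step 3: accuracy of the weights.* Put $d_j=u_{Y_j}-\theta v_{Y_j}/2$. Then

$$2d_j=(\tilde\theta-\theta)\hat v_{Y_j}+\theta(\hat v_{Y_j}-v_{Y_j}).$$

We have $|\hat v_y-v_y|\le3\|\hat p-p\|$ and $\sum_j\hat v_{Y_j}^2\le4\bar M$. Also

$$(\tilde\theta-\theta)\bar M=-T-\theta(\bar M-M),\qquad 0\le\bar M-M\le nG|m-1|.$$

Lemmas A.1 and A.2 give $ET^2\le C(s^2+\beta_n^2)\le Cbs^2$. Using (A.6) and $s^2\le18nG$, we obtain

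$$E\sum_jd_j^2\le C+\frac C{nG}\big\{ET^2+(nG)^2E(m-1)^2\big\}\le Cb. \tag{A.12}$$

By (A.1),

$$K_u(Y_i,Y_j)=\tfrac12(\psi_i+\psi_j)+c_{ij}-r_{ij}+d_i+d_j. \tag{A.13}$$

Let $\mathcal N=\sum_l\{K_u(Y_{(l)},Y_{(l+1)})^2+K_u(Y_{(l)},Y_{(l+2)})^2\}$. Equations (A.2), (A.4), (A.12) and (A.13) give $E\mathcal N\le C(s^2+b)\le Cs^2$.

*Step 4: leave-one-out differences.* Pass from $\Omega$ to $\Omega^i$ in two stages.

First replace $u$ by $u^i$ on the full cycle. By (A.10) and (A.11), the change is bounded by $C$, and the sum over $i$ of its squares is at most $C(1+\mathcal N)$.

Next delete observation $i$, located at position $l$, say. In the vector $x=x(u^i)$, this replaces $x_{l-1}$ and $x_l$ by the single entry $x^*=K_{u^i}(Y_{i^-},Y_{i^+})$. A bounded number of products in $\mathcal Q$ are removed or added. Each has one of $x_{l-2},x_{l-1},x_l,x^*$ as a factor, and all entries are bounded. The change is therefore at most

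$$C(|x_{l-2}|+|x_{l-1}|+|x_l|+|x^*|)\le C.$$

By (A.11), the sum over $i$ of its squares is again at most $C(1+\mathcal N)$. This proves the first two assertions.

*Step 5: the mean.* Put $x_l^0=\frac12(\psi_{(l)}+\psi_{(l+1)})+c_{(l)(l+1)}$. Then $E\|x^0\|^2\le s^2$. By (A.4), (A.12) and (A.13), $E\|x(u)-x^0\|^2\le Cb$. Thus (A.10) gives

$$E|\Omega-\mathcal Q(x^0)|\le Cs\sqrt b .$$

Let $\mu_l=E(\psi_{(l)}\mid\mathcal X)$ and $\bar\mu_l=(\mu_l+\mu_{l+1})/2$. Conditional orthogonality yields

$$E\{\mathcal Q(x^0)\mid\mathcal X\}=\mathcal Q(\bar\mu)+\sum_l\operatorname{Var}(\psi_{(l)}\mid\mathcal X)+\sum_l\operatorname{tr}(\Gamma_{(l)}\Gamma_{(l+1)}).$$

The same expression with $\|\mu\|^2$ in place of $\mathcal Q(\bar\mu)$ equals $E(H\mid\mathcal X)$. Writing $(\nabla\mu)_l=\mu_{l+1}-\mu_l$, we have

$$|\mathcal Q(\bar\mu)-\|\mu\|^2|\le|\mathcal Q(\bar\mu)-\mathcal Q(\mu)|+|\mathcal Q(\mu)-\|\mu\|^2|\le7\|\mu\|\,\|\nabla\mu\|.$$

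Since $\mu_l=\theta(1+B-2\langle p,\gamma_{(l)}\rangle)-1+\|\gamma_{(l)}\|^2$ is a 4-Lipschitz function of $\gamma_{(l)}$, (A.4) gives $E\|\nabla\mu\|^2\le Cb$. Also $E\|\mu\|^2\le s^2$. Hence $|E\Omega-EH|\le Cs\sqrt b$, and Lemma A.1 finishes the proof. ∎

#### Proof of Theorem 3.4

For the first bound, take $b=1+\beta_n$ and $\Delta$ as in (A.7). For the second, take $b=(1+\beta_n)^2$ and $\Delta=\Delta_0-\beta_n$. In either case we may assume $s\ge12$ and $b\le s^2$, and then $\Delta$ satisfies the hypotheses of Lemma A.3. By (A.5), the statistic in question equals $(S+\Delta)/\hat s_n$ whenever $\widehat{\rm se}>0$.

Project $\Omega/s^2$ onto $[1/4,4]$, and let $\rho$ be the inverse square root of the result. Lemma A.4 and the Efron–Stein inequality give

$$E(\Omega/s^2-1)^2\le Cb/s^2, \tag{A.14}$$

and they show that $\rho$ satisfies the hypotheses of Lemma A.3. By (A.6) and (A.14), outside an event of probability at most $Cb/s^2$ we have $M>0$ and $\rho=s/\hat s_n$. Lemma A.3 proves both bounds. ∎

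#### Proof of Corollary 3.5

On $\{\widehat{\rm se}=0\}$ both statistics in Theorem 3.4 equal zero. This event therefore has probability at most twice either Kolmogorov distance. The two inequalities now follow from Theorem 3.4, using $\beta_n\ge0$ for the second.

For a fixed law, $\sqrt{1+\beta_n}/s\to0$, so the lower confidence bound is asymptotically valid. Moreover, (A.6) and (A.14) give

$$\sqrt n\,\widehat{\rm se}/\kappa=\hat s_n/(sm)\to1$$

in probability. Along any subsequence on which $\beta_n/s\to c\in[0,\infty]$, Theorem 3.1 shows that the two-sided coverage tends to

$$\Phi(z_{1-\alpha/2}+c)-\Phi(-z_{1-\alpha/2}+c),$$

read as $0$ when $c=\infty$. This limit equals $1-\alpha$ exactly when $c=0$. Proposition 2.2 completes the proof. ∎

## References

Auddy, A., Deb, N. and Nandy, S. (2024). Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. *Bernoulli* 30, 1640–1668.

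Barton, D. E. and David, F. N. (1957). Multiple runs. *Biometrika* 44, 168–178.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* 36, 1584–1610.

Chatterjee, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.* 116, 2009–2022.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Chen, L. H. Y. and Röllin, A. (2010). Stein couplings for normal approximation. arXiv:1003.6039.

Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13, 581–599.

Chhaibi, R., Gamboa, F. and Pellegrini, C. (2026). A martingale approach to fluctuations of rank estimators in sensitivity analysis. arXiv:2603.22611.

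Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.

Hardy, G. H. (1916). Weierstrass's non-differentiable function. *Trans. Amer. Math. Soc.* 17, 301–325.

Hörmann, S. and Strenger-Galvis, D. (2025). Quantifying and testing dependence to categorical variables. arXiv:2509.10268.

Huang, Z. and Sen, B. (2022). A kernel measure of dissimilarity between $M$ distributions. arXiv:2210.00634.

Kim, Y., Moon, H. and Jung, S. (2026). An association measure for mixed-type variables. arXiv:2607.26508.

Kroll, M. (2026). Extension of process convergence with application to Chatterjee's rank correlation. arXiv:2408.11547.

Lin, Z. and Han, F. (2022). Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031.

Ngou, M. H., Li, Y., Lin, Z. and Cai, Z. (2026). BRACE: Blockwise rank aggregation for correlation estimation. arXiv:2609.28269.

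Rinott, Y. and Rotar, V. (1996). A multivariate CLT for local dependence with $n^{-1/2}\log n$ rate and applications to multivariate graph related statistics. *J. Multivariate Anal.* 56, 333–350.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36, 646–664.
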